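# PROGRAMMING UNDER UNCERTAINTY: A SQUARE-ROOT BARRIER FOR LINEAR AND SECOND-ORDER CONE DESCRIPTIONS OF THE INDUCED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The second stage of a linear program under uncertainty induces constraints on the first-stage decision. We ask how closely a program of moderate size can reproduce them when the right-hand side depends on $m$ random parameters ranging over a box or a ball. A linear program with fewer than $4m$ scenarios always does so up to a factor $\sqrt m$ in the size of the support. We prove, with no hypothesis from complexity theory, that the exponent $1/2$ is optimal for linear, convex quadratic, second-order cone and separable convex programs. For an explicit capacity problem of size polynomial in $m$, every such program that approximates the solution set within $m^{1/2-\delta}$ has size $\exp(\Omega(m^{\delta/8}))$, whatever auxiliary variables it uses. We derive consequences for optimal values and for chance constraints. Semidefinite programs with large blocks are not covered.

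## I. INTRODUCTION

We study the two-stage problem

$$
(1)\qquad
\begin{array}{ll}
\text{Minimize} & cx+E_\xi\{qy\}\\
\text{subject to} & Ax=b,\\
& Tx+My=h+D\xi,\\
& x\ge0,\quad y\ge0 .
\end{array}
$$

Only the vector $\xi\in\mathbb R^m$ is random. The decision $x$ precedes its observation, and $y$ follows it. For $\Xi\subset\mathbb R^m$, the *solution set* is

$$K(\Xi)=\{x\ge0\mid Ax=b,\ \text{and for each }\xi\in\Xi\text{ some }y\ge0\text{ has }Tx+My=h+D\xi\}.$$

It does not change when $\Xi$ is replaced by its closed convex hull. We take for $\Xi$ the closed convex hull of the support of $\xi$, and assume

$$(2)\qquad \square\subset\Xi\subset\bigcirc,\qquad \square=[-1,1]^m,\qquad \bigcirc=\{\xi\mid |\xi|\le\sqrt m\}.$$

Since $h$ and $D$ are arbitrary, this includes bounded independent parameters and ellipsoidal supports.

Wets [26] proposed to replace (1) by an equivalent convex program with feasible set $K(\Xi)$. He singled out the explicit expression of this set as a principal difficulty. In special cases he obtained linear, quadratic and separable convex programs. He later proved that $K(\Xi)$ is a polyhedron [27], but it may have exponentially many facets.

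Much subsequent work replaces $K(\Xi)$ by the projection of a small program. Affine decision rules [3] and partial elimination of the recourse variables [30] are examples. We determine the best worst-case exponent that such replacements can attain, within a class that contains all the types of program found in [26].

**(3) Definition:** A *description of size $N$ and width $k$* of a set $R$ is a representation

$$R=\{x\mid \text{for some }x',\ (x,x')\in\mathcal A\ \text{ and }\ \ell_i(x,x')\in C_i,\ i=1,\dots,N\}.$$

Here $N,k\ge1$, $\mathcal A$ is an affine subspace, each $\ell_i$ is an affine map into $\mathbb R^k$, and each $C_i\subset\mathbb R^k$ is convex. For $\rho\ge1$, the set $R$ *approximates the solution set within $\rho$* if

$$K(\rho\Xi)\subset\operatorname{cl}R\subset K(\Xi).$$

Thus every decision in $R$ is feasible, and $R$ retains, up to closure, every decision that would withstand $\rho$ times the uncertainty. Linear programs have width 1, and second-order cone programs can be written with width 3. The coefficients and the number of auxiliary variables are unrestricted. The description need not be computable.

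**(4) Theorem:** There is a constant $c_0>0$ with the following property. Let $m\ge4$ be a power of 4, let $\Xi$ satisfy (2), and consider problem (6) below, which has size $m^{O(1)}$. If a set with a description of size $N$ and width $k$ approximates its solution set within $\rho$, then

$$\rho\ \ge\ \frac{c_0\sqrt m}{\big(k\log(mN)\big)^{8}} .$$

The closest earlier result is due to Bertsimas and Goyal [4]. For two-stage robust covering problems they showed that affine rules can lose a factor $m^{1/2-\delta}$, and that under sign conditions they lose $O(\sqrt m)$. Their lower bound concerns one method and a specially constructed uncertainty set. Better factors are available under further structural assumptions [10].

Square-root barriers are also known for algorithms that reach a convex body only through an oracle [6], [18]; see [9] for recent work on the related containment problem. These do not restrict a formulation built from the matrices of (1). The complexity of exact feasibility is classified in [24]. Lower bounds against arbitrary approximate linear formulations are known for combinatorial problems [5], [7], [20]. To our knowledge, (4) is the first sharp bound of that kind for the induced constraints.

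Section II gives the upper bound and the example. Section III proves (4), and Section IV states its consequences and limits. The appendices contain three probabilistic lemmas.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_1$ for the sum of absolute values, and $r_+=\max(r,0)$. Logarithms have base 2. The relation $X=(1\pm a)Y\pm a'$ means $|X-Y|\le aY+a'$. Constants in $O(\cdot)$ are absolute.

## II. THE SOLUTION SET

### A. Approximation by Scenarios

If $S$ is finite, then $K(S)$ is described by a linear program with one copy of the second stage for each point of $S$. It approximates the solution set within $\rho$ whenever $\Xi\subset\operatorname{conv}S\subset\rho\Xi$. The following constructions are standard in kind; compare [6], [18].

**(5) Proposition:** For every problem (1) satisfying (2), fewer than $4m$ scenarios give the factor $\sqrt m$. If $\Xi=\square$ and $\ell$ divides $m$, then $O(2^\ell m^2)$ scenarios give the factor $\sqrt{3m/\ell}$.

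Take a Hadamard matrix of order $m'$, with $m\le m'<2m$, and let $H_j$ consist of the first $m$ entries of its $j$-th row. Then $\xi=\sum_j(\xi\cdot H_j/m')H_j$. The absolute values of the coefficients add up to at most $|\xi|\le\sqrt m$. So the scenarios $\pm\sqrt mH_j$ suffice.

For the second statement, let $g$ range over a four-wise independent family of $O(m^2)$ sign vectors of length $m/\ell$ [2]. Comparison of second and fourth moments gives $E|g\cdot v|\ge|v|/\sqrt3$. Split $s\in\mathbb R^m$ into equal parts $s^1,\dots,s^\ell$. Some vector $(\pm g,\dots,\pm g)$ has inner product with $s$ at least

$$\sum_r|s^r|/\sqrt3\ \ge\ \sqrt{\ell/(3m)}\,\|s\|_1 .$$

Hence the convex hull of these vectors, multiplied by $\sqrt{3m/\ell}$, contains $\square$. ∎

### B. A Capacity Problem

Let the columns of $G$ be all integer vectors of dimension $m+m^{91}$ that have at most four nonzero entries, each of absolute value at most $m^9$. There are $m^{O(1)}$ columns. No attempt has been made to keep the exponents small.

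The first stage installs a capacity $x_g\ge0$ for each column $g$. The second stage, which has no cost, must satisfy

$$(6)\qquad Gy=\binom{\xi}{0},\qquad 0\le y\le x .$$

Slack variables put this in the form (1). From now on $K$ refers to this problem. Clearly $K(\rho\Xi)=\rho K(\Xi)$.

Write a vector of multipliers as $u=(s,t)$, with $s\in\mathbb R^m$.

**(7) Proposition:** For $x\ge0$, system (6) is solvable iff $\sum_gx_g(g\cdot u)_+\ge\xi\cdot s$ for all $u=(s,t)$.

The left side is the support function of the compact convex set $\{Gy\mid0\le y\le x\}$. ∎

### C. Descriptions and Products

The next statement adapts the factorization theorems of Yannakakis [29] and of Gouveia, Parrilo and Thomas [15]. Descriptions by many small cones were studied in [11].

**(8) Proposition:** Let $R$ have a description of size $N$ and width $k$. Let $x^a$ be finitely many points of $\operatorname{cl}R$, and let $\varphi_b$ be finitely many affine functions that are nonnegative on $R$. Suppose that all $\varphi_b(x^a)<U$, where $U\ge1$. Then there are at most $N(3mNU)^{k+1}$ pairs of functions $\alpha_r(a)\in\{0,1\}$, $\beta_r(b)\in[0,1]$ such that

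$$\Big|\varphi_b(x^a)-U\sum_r\alpha_r(a)\beta_r(b)\Big|\le\frac2m\qquad\text{for all }a,b.$$

Move each $x^a$ into $R$, changing the values by at most $1/m$ and keeping them below $U$. Let $F$ be the set of feasible pairs $(x,x')$, and choose a point of $F$ above each $x^a$.

Put $F_i=\{v\in\operatorname{aff}F\mid\ell_i(v)\in C_i\}$. These convex sets have intersection $F$, so they have a common interior point relative to $\operatorname{aff}F$. The support function of their intersection is therefore the infimal convolution of their support functions, and the infimum is attained [25, Corollary 16.4.1]. It follows that $\varphi_b=\sum_i\varphi_{bi}$ on $\operatorname{aff}F$, where $\varphi_{bi}$ is affine and nonnegative on $F_i$.

The set $F_i$ is invariant under the translations of $\operatorname{aff}F$ that preserve $\ell_i$. Since $\varphi_{bi}$ is bounded below on $F_i$, it is an affine function of $\ell_i$. Thus the matrix $\varphi_b(x^a)$ is a sum of $N$ matrices of rank at most $k+1$, with entries in $[0,U]$.

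In each of these matrices, choose a maximal set of rows at mutual distance at least $1/(mN)$ in the maximum norm. Comparison of volumes in the row space shows that it has at most $(3mNU)^{k+1}$ members. Replace every row by a nearest chosen row. Each chosen row gives one term: $U\beta_r$ is that row, and $\alpha_r$ indicates the rows it replaces. These replacements add an error of at most $1/m$ in all. ∎

## III. THE LOWER BOUND

Suppose that $R$ is as in (4). Put

$$(9)\qquad L=\lceil120\,k\log(mN)\rceil,\quad n=4L^2,\quad B=2L,\quad Q=m^8,\quad \varepsilon=\frac{L^5}{\sqrt m},\quad\tau=e^{-L^2}.$$

Since $\rho\ge1$ and $c_0$ may be taken small, we may assume that $m$ is large and that $L\le m^{1/16}$. Note that $\tau\le m^{-120L}$.

We shall construct capacity vectors whose feasibility rests on one fact: certain linear relations force at least one of $n$ *flags* to be raised. A small description must certify this fact through products $\alpha\beta$ as in (8). We show that, up to a relative error $O(\varepsilon)$, such a product behaves like a nonnegative polynomial of degree $L$ in the flags. Polynomials of this degree cannot supply the certificate.

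Göös, Jain and Watson [12] used a plan of this type for independent set polytopes, and Hrubeš [16] studied the effect of subtracting a small constant from a nonnegative matrix. The difficulty here is to obtain an error of order $m^{-1/2}$ with only $m$ random parameters.

### A. A Family of Feasible Solutions

Let $H$ be a Hadamard matrix of order $4m$. Call an integer $4m\times m$ matrix $W$ *good* if all $|W_{ij}|\le QB$ and

$$|Ws|\ge\tfrac14Q\sqrt m\,|s|\qquad\text{for all }s\in\mathbb R^m.$$

For each *block* $e=1,\dots,n$, introduce a flag $z_e\in\mathbb R$ and *data* $a_e,a'_e\in\mathbb R^{4m}$. Consider the vector

$$(10)\qquad 2Ws-\sum_e\big(2\sqrt m\,a_e+Ha'_e\big).$$

Its $i$-th component is the sum of the $m+n+4mn$ terms

$$2W_{ij}s_j,\qquad-2\sqrt m\,a_{ei},\qquad-H_{ij}a'_{ej}.$$

For each $i$, take a grid graph with one row for each term and with $L+1$ columns. It has at most $m^{5/4}$ edges, which we orient arbitrarily. Place each term as a supply at the first node of its row, and give the other nodes supply zero. Call this supply vector $\sigma_i$. Introduce a vector $f_i$ of *flows* on the edges, and write $\operatorname{div}f_i$ for the vector of net outflows.

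The flags and the entries of the data and flows are called *registers*. There are at most $m^3$ of them, and $w$ denotes the vector of their values. Define

$$(11)\qquad\Phi(W,s,w)=\Phi_0+\sum_{e=1}^n\Phi_e,$$

where

$$\Phi_0=\frac1Q\sum_i\|\operatorname{div}f_i-\sigma_i\|_1,\qquad
\Phi_e=(z_e)_++\frac1{QB}\sum_d\big[(d-QBz_e)_++(-d-QBz_e)_+\big],$$

and $d$ runs over the entries of $a_e$ and $a'_e$.

Assign to each register $\nu$ its own $\kappa=m^{88}$ coordinates $t_{\nu1},\dots,t_{\nu\kappa}$ of the multiplier $t$. A *pointer* $p$ selects one coordinate for each register. We write $t_p=(t_{\nu p_\nu})_\nu$.

For good $W$, the function $u\mapsto\Phi(W,s,t_p)$ is a nonnegative combination of positive parts of linear forms. Each form has at most four nonzero coefficients, and these are integers of absolute value at most $m^9$. Hence there is a capacity vector $x(W,p)\ge0$ with

$$\sum_gx_g(W,p)\,(g\cdot u)_+=\Phi(W,s,t_p)\qquad\text{for all }u.$$

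**(12) Proposition:** If $W$ is good, then $32Lm\,x(W,p)\in K(\bigcirc)$.

Every entry of $a_e$ and $a'_e$ has absolute value at most $QB\Phi_e$. Since $H/(2\sqrt m)$ is orthogonal,

$$|2\sqrt m\,a_e+Ha'_e|\le8mQB\,\Phi_e .$$

The entries of $\operatorname{div}f_i$ add up to zero, so the vector (10) has norm at most $Q\Phi_0$. Therefore

$$\tfrac12Q\sqrt m\,|s|\le|2Ws|\le8mQB\,\Phi .$$

For $\xi\in\bigcirc$ this gives $\xi\cdot s\le\sqrt m\,|s|\le32Lm\,\Phi$. Apply (7). ∎

### B. Random Flows

The grids check the long equations in such a way that a few flow values reveal only a few terms. The idea comes from the private circuits of Ishai, Sahai and Wagner [17].

For an integer supply vector $\sigma$ on one grid, let $P_\sigma$ be the distribution on integer flows with weights proportional to $\exp(-\mathcal E_\sigma(f))$, where

$$(13)\qquad\mathcal E_\sigma(f)=m^{-14}\|f\|_1+m^{-3}\|\operatorname{div}f-\sigma\|_1 .$$

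Call $\sigma$ *admissible* if it vanishes outside the first column, its entries are at most $m^9$ in absolute value, and their sum is at most $m^{5/4}$ in absolute value. A set of edges *touches* a row if it contains a horizontal edge of that row.

**(14) Lemma:** Let $\sigma$ and $\sigma'$ be admissible.

(i) Let $I$ be a set of at most $L$ edges, and let $\sigma,\sigma'$ agree on the rows touched by $I$. Then, for every $\eta$,
$$P_\sigma[f_I=\eta]\le\exp(6m^{-7/4})\,P_{\sigma'}[f_I=\eta].$$

(ii) With $P_\sigma$-probability at least $1-e^{-m}$, we have $\|f\|_1\le m^{16}$ and $\|\operatorname{div}f-\sigma\|_1\le m^5$.

Some column has no vertical edge in $I$. Through this column, the first nodes of all untouched rows are joined by paths that avoid $I$. Fix one such node $o$. From each other such node $j$, send $\sigma'_j-\sigma_j$ units to $o$ along a simple path avoiding $I$.

The resulting integer flow $f^*$ vanishes on $I$ and satisfies

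$$\|f^*\|_1\le2m^{23/2},\qquad\|\operatorname{div}f^*-(\sigma'-\sigma)\|_1\le2m^{5/4}.$$

Hence $|\mathcal E_{\sigma'}(f+f^*)-\mathcal E_\sigma(f)|\le3m^{-7/4}$ for every $f$. The bijection $f\mapsto f+f^*$ preserves $f_I$. Comparing both the weights and their totals proves (i).

The same construction, from the zero supply to $\sigma$, gives a flow with $\mathcal E_\sigma\le1$. So the total weight is at least $e^{-1}$, and

$$P_\sigma[\mathcal E_\sigma>m^2]\le e^{1-m^2/2}\sum_f\exp\Big(-\frac{\|f\|_1}{2m^{14}}\Big)\le e^{1-m^2/2}(5m^{14})^{m^{5/4}}\le e^{-m}.$$

This proves (ii). ∎

### C. A Distribution for Each Nonzero Flag Pattern

Let $\Sigma$ be the set of integers in $[-2m^{16},2m^{16})$. A *table* is a vector $t$ whose coordinates $t_{\nu j}$ lie in $\Sigma$ and whose unassigned coordinates are zero.

For $z\in\{0,1\}^n$, $z\ne0$, we generate $(W,p,s,t)$ as follows. Expectation for this experiment is written $E_z$.

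1. Take a $4m\times m$ matrix $\Gamma$ of independent standard normal variables, and an independent uniform $s\in\{\pm1\}^m$. Then $v=\Gamma s/\sqrt m$ is standard normal in $\mathbb R^{4m}$.

2. Take further independent standard normal vectors $g_e\in\mathbb R^{4m}$. Put $O=H^{\mathsf T}/(2\sqrt m)$, and let $e^*$ be the first block with $z_{e^*}=1$. The *unrounded data* are

$$(15)\qquad(\tilde a_e,\tilde a'_e)=\begin{cases}\big(\tfrac12(v+g_e),\ \tfrac12O(v-g_e)\big)&\text{if }e=e^*,\\[2pt] \big(g_e/\sqrt2,\ -Og_e/\sqrt2\big)&\text{if }z_e=1,\ e\ne e^*,\\[2pt](0,0)&\text{if }z_e=0.\end{cases}$$

3. Obtain $W,a_e,a'_e$ by rounding $Q\Gamma,Q\tilde a_e,Q\tilde a'_e$ to the nearest integers.

4. Given these values, draw the flows $f_i$ independently from $P_{\sigma_i}$. With the flags $z$, this determines $w$. Replace any value of $w$ outside $\Sigma$ by zero.

5. Draw $p$ uniformly. Put $t_p=w$, and draw the other entries $t_{\nu j}$ independently and uniformly from $\Sigma$.

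Before rounding, block $e^*$ cancels the first term of (10), and every other block contributes zero. Nevertheless, a few coordinates of any raised block look almost independent. This use of a Hadamard matrix is taken from Aaronson's Fourier checking problem [1].

Let $\mathcal G$ be the event that all entries of $\Gamma$ and of the unrounded data are at most $B$ in absolute value.

**(16) Lemma:** The event $\mathcal G$ has probability at least $1-\tau$, and on it all $\sigma_i$ are admissible. With probability $1-O(\tau)$, the matrix $W$ is good, no value is replaced in step 4, and

$$\|z\|_1\le\Phi(W,s,t_p)\le\|z\|_1+4m^{-2}.$$

The Gaussian tail bound shows that $\mathcal G$ fails with probability at most $2(4m^2+8mn)e^{-B^2/2}\le\tau$. On $\mathcal G$, each supply is at most $2\sqrt m\,QB\le m^9$ in absolute value. The vector (10) vanishes before rounding. So the entries of $\sigma_i$ have a sum of absolute value at most $4mn\le m^{5/4}$.

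The least singular value of a standard normal $4m\times m$ matrix is at least $\sqrt m-r$ with probability at least $1-e^{-r^2/2}$ [8, Theorem II.13]. Take $r=\sqrt m/2$. Since $W-Q\Gamma$ has operator norm at most $m$, the matrix $W$ is good with probability $1-O(\tau)$.

On $\mathcal G$ we have $\Phi_e=z_e$ for each block. By (14)(ii), outside a further event of probability $4me^{-m}\le\tau$, all flows lie in $\Sigma$ and $\Phi_0\le4m\cdot m^5/Q=4m^{-2}$. ∎

### D. The Expected Value of a Product

**(17) Proposition:** Let $\alpha(W,p)\in\{0,1\}$ and $\beta(s,t)\in[0,1]$. There is a polynomial $J$ of degree at most $L$, nonnegative on all of $\{0,1\}^n$, such that

$$E_z[\alpha\beta]=(1\pm O(\varepsilon))\,J(z)\pm O(2^{-L})\qquad\text{for every }z\ne0.$$

We remove the sources of randomness one at a time.

*1. Pointers and tables.* Fix $W,s,w$, and apply Lemma (21) of Appendix I to $\alpha(W,\cdot)$ and $\beta(s,\cdot)$. Averaging gives

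$$E_z[\alpha\beta]=(1\pm1/m)\sum_{I,\pi,\eta}E_z\big[\alpha_{I\pi}(W)\,\beta_{I\pi\eta}(s)\,\mathbf 1\{w_I=\eta\}\big]\pm O(2^{-L}).$$

Here $I$ is a set of at most $L$ registers. The functions $\alpha_{I\pi}$ and $\beta_{I\pi\eta}$ take values in $[0,1]$ and do not depend on $z$. The sum has at most $(1+m^3\kappa|\Sigma|)^L\le m^{110L}$ terms. Fix one of them. By (16), ignoring the replacements in step 4 changes it by $O(\tau)$.

*2. Flows.* Call a variable *exposed* if it is a flag or data entry in $I$, or if it occurs in the supply of a row touched by $I$. Each member of $I$ exposes at most one flag, one data entry, or one pair $(W_{ij},s_j)$.

Given values of the exposed variables, consider all admissible supplies that have the corresponding values on the touched rows. Let $\psi$ be the largest probability, among these supplies, that the flows in $I$ agree with $\eta$. Put $\psi=0$ if there are no such supplies, if an exposed $|W_{ij}|$ exceeds $QB$, or if a flag or data entry in $I$ disagrees with $\eta$.

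The set $I$ meets at most $L$ grids. By (14)(i), on $\mathcal G$ the conditional probability of $w_I=\eta$, given steps 1–3, equals $(1\pm1/m)\psi$. So our term equals

$$(1\pm1/m)\,E_z[\alpha_{I\pi}\,\beta_{I\pi\eta}\,\psi]\pm O(\tau).$$

Split this expectation according to the values of the exposed pairs $(W_{ij},s_j)$. We obtain at most $m^{9L}$ terms of the form

$$E_z[\alpha'(\Gamma)\,\beta'(s)\,\psi'].$$

All three factors lie in $[0,1]$, and $\psi'$ is a function of the exposed flags and the exposed unrounded data.

*3. The matrix and the signs.* Given $(\Gamma,s)$, the law of the data depends only on $v$. Apply Lemma (22) of Appendix II with $\gamma(v)=E_z[\psi'\mid v]$. Each of the last terms equals

$$(1\pm O(\varepsilon))\;E\alpha'\;E\beta'\;E_z\psi'\ \pm\ \tau .$$

The numbers $E\alpha'$ and $E\beta'$ do not depend on $z$.

*4. The data.* Exposed data in blocks with $z_e=0$ are zero. By (15), the remaining exposed data form a centered Gaussian vector with covariance $\frac12(\mathrm{Id}+\Delta)$. The matrix $\Delta$ has zero diagonal, and its entries are at most $m^{-1/2}$ in absolute value. Indeed, different blocks are independent, $v+g_{e^*}$ is independent of $v-g_{e^*}$, and the entries of the matrix $O$ are $\pm1/(2\sqrt m)$.

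Let $J'(z)$ be the expectation of $\psi'$ when the exposed data are instead independent normal variables of variance $z_e/2$ in block $e$. Lemma (23) of Appendix II gives

$$E_z\psi'=(1\pm O(\varepsilon))J'(z)\pm O(\tau).$$

The function $J'$ is defined and nonnegative for every $z\in\{0,1\}^n$, including $z=0$. It depends on at most $L$ flags, so it is a polynomial of degree at most $L$.

Let $J$ be the sum of all the functions $E\alpha'\,E\beta'\,J'$. All summands are nonnegative, so the relative error remains $O(\varepsilon)$. The additive errors total $O(2^{-L})+O(m^{119L}\tau)=O(2^{-L})$. ∎

### E. Proof of Theorem (4)

By (12) and (2), the points $32Lm\rho\,x(W,p)$ with $W$ good belong to $\operatorname{cl}R$.

Let $s\in\{\pm1\}^m$, let $t$ be a table, and put $u=(s,t)$. Since $s\in\Xi$, Proposition (7) shows that the affine function

$$x\longmapsto\frac1{32Lm\rho}\Big(\sum_gx_g(g\cdot u)_+-m\Big)$$

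is nonnegative on $R$. Its value at the point above is

$$\Phi(W,s,t_p)-\theta,\qquad\text{where }\ \theta=\frac1{32L\rho}.$$

By (11) and the definition of $\Sigma$, these values are less than $U=m^{19}$.

Proposition (8) approximates them within $2/m$ by a sum $Y=U\sum_r\alpha_r(W,p)\beta_r(s,t)$. The product of $U$ and the number of terms is at most $(mN)^{61k}\le2^L/m$. Put $\alpha_r=0$ when $W$ is not good, so that $0\le Y\le U+1$ everywhere.

For $z\ne0$, Lemma (16) gives

$$E_zY=\|z\|_1-\theta\pm O(1/m).$$

Applying (17) to each term gives

$$E_zY=(1\pm O(\varepsilon))J(z)\pm O(1/m),$$

where $J$ has degree at most $L$ and is nonnegative on $\{0,1\}^n$. Since $\varepsilon\le m^{-3/16}$, these relations imply $J(z)=O(n)$ for $z\ne0$. Hence the polynomial $P(z)=J(z)-\|z\|_1+\theta$ on $\{0,1\}^n$ satisfies

$$P(0)\ge\theta,\qquad|P(z)|\le\omega\ \text{ for }z\ne0,\qquad\text{with }\omega=O(\varepsilon n).$$

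We finish with the argument of Nisan and Szegedy [22]. The average of $P$ over the points with $\|z\|_1=j$ is a polynomial $\bar P(j)$ of degree at most $L$. Let $\mu$ be the maximum of $|\bar P|$ on the interval $[0,n]$. Markov's inequality for polynomials gives $|\bar P'|\le2L^2\mu/n=\mu/2$ there. Every point of the interval is within distance 1 of one of $1,\dots,n$. Thus $\mu\le\omega+\mu/2$, and

$$\frac1{32L\rho}=\theta\le\mu\le2\omega=O\Big(\frac{L^7}{\sqrt m}\Big).$$

So $\rho$ is at least a constant multiple of $\sqrt m/L^8$. By (9), this is the assertion. ∎

## IV. SPECIAL CASES

### A. Types of Program

The usual constraints can be split into small ones by auxiliary variables. The inequality $\sum_jF_j(v_j)\le v_0$, with each $F_j$ convex, becomes $F_j(v_j)\le r_j$ and $\sum_jr_j\le v_0$. The inequality $|v|\le v_0$ becomes $v_j^2\le v_0r_j$ with $v_0,r_j\ge0$, and $\sum_jr_j\le v_0$. Convex quadratic constraints are separable after a linear substitution. In each case the size changes polynomially.

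| Constraints | Width |
|---|---|
| Linear | 1 |
| Convex quadratic or separable convex | 2 |
| Second-order cones; exponential and three-dimensional power cones | 3 |
| Semidefinite blocks of order $r$ | $r(r+1)/2$ |

For bounded width and polynomial size, the best factor that can be guaranteed therefore lies between a constant times $\sqrt m/\log^8m$ and $\sqrt m$. This applies to every class of decision rules and every elimination scheme that ends in such a program.

Fix $0<\delta<1/2$. At bounded width, the factor $m^{1/2-\delta}$ for problem (6) requires size $\exp(\Omega(m^{\delta/8}))$. For the box, (5) attains it with size $\exp(O(m^{2\delta}))$.

### B. Optimal Values

**(18) Corollary:** Let $m$ and $\Xi$ be as in (4), let $K=K(\Xi)$ be the solution set of (6), and let $R$ have a description of size $N$ and width $k$. Suppose that $\rho\ge1$ and that one of the following holds:

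(i) $R\subset K$, and $\inf_Rcx\le\rho\min_Kcx$ for all $c\ge0$;

(ii) $R\supset K$, and $\rho\inf_Rcx\ge\min_Kcx$ for all $c\ge0$.

Then the bound of (4) holds, with a smaller absolute constant.

The set $K$ is closed, convex, and stable under increases of capacity. In case (i), let $R'$ be the sum of $R$ and the nonnegative orthant. Separation gives $\rho K\subset\operatorname{cl}R'\subset K$, and $R'$ has a description of size $N+m^{O(1)}$. In case (ii), separation gives $\rho K\subset\rho R\subset K$. Apply (4). ∎

### C. Chance Constraints

The obstruction persists when a small probability of infeasibility is allowed.

**(19) Corollary:** In (6), let $m\ge4$ be a power of 4 and let $\xi$ be uniform on $\{\pm1\}^m$. Let $\ell$ divide $m$, and let $\lambda\ge1$. Suppose that $R$ has a description of size $N$ and width $k$, that $R\supset K(\lambda\square)$, and that each $x\in R$ has a feasible second stage with probability at least $1-16^{-\ell}$. Then

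$$\lambda\ \ge\ \frac{c_0\sqrt\ell}{2\big(k\log(mN)\big)^8}.$$

Put $\lambda_0=\frac12\sqrt{\ell/m}$. Fix $s$, and split $s$ and $\xi$ into $\ell$ equal parts. The Paley–Zygmund inequality and symmetry give $\xi^r\cdot s^r\ge|s^r|/2$ with probability at least $3/32$. By independence, $\xi\cdot s\ge\lambda_0\|s\|_1$ with probability greater than $16^{-\ell}$.

For $x\in R$, at least one such $\xi$ has a feasible second stage. By (7), $x\in K(\lambda_0\square)$. Now apply (4) to $R/\lambda_0$, with $\rho=\lambda/\lambda_0$. ∎

Nemirovski and Shapiro [21] obtain high reliability from few scenarios by amplifying the noise. Corollary (19) shows that, for (6), no description of polynomial size and bounded width can avoid a comparable loss. Up to powers of $\log m$, the loss is at least the square root of the logarithm of the inverse risk.

### D. Limits of the Result

The factor is measured by the number $m$ of random parameters, and the example has polynomially many additional deterministic rows. The theorem concerns descriptions of the solution set, so their constraints do not depend on $c$. It gives no lower bound on the running time of cutting-plane methods. It also leaves open whether semidefinite programs with large blocks, such as those of [28], can guarantee an exponent below $1/2$.

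## Appendix I

Both appendices keep the assumptions of Section III. In them, $\|\cdot\|_r$ denotes the norm of a random variable in $L^r$. We use the hypercontractive inequality [23, Chapters 9 and 11]: if $P$ is a polynomial of degree at most $j$ in independent uniform signs, or in independent standard normal variables, then

$$(20)\qquad\|P\|_r\le r^{j/2}\|P\|_2\qquad(r\ge2).$$

The next lemma is a version of the junta theorems of [13] and [20]. The partition in its proof is that of [14]. We prove it because we need the coefficients to factor into a part depending only on $\alpha$ and a part depending only on $\beta$.

For register values $w$ in $\Sigma$, let $E^w$ denote expectation over $(p,t)$ as in step 5 of Section III.C.

**(21) Lemma:** Let $\alpha(p)\in\{0,1\}$ and $\beta(t)\in[0,1]$. There are numbers $\alpha_{I\pi}\in[0,1]$ determined by $\alpha$, and numbers $\beta_{I\pi\eta}\in[0,1]$ determined by $\beta$, such that for every $w$

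$$E^w[\alpha\beta]=(1\pm1/m)\sum_{I,\pi,\eta}\alpha_{I\pi}\,\beta_{I\pi\eta}\,\mathbf 1\{w_I=\eta\}\ \pm\ 2^{1-L}.$$

Here $I$ runs over sets of at most $L$ registers, $\pi\in\{1,\dots,\kappa\}^I$, and $\eta\in\Sigma^I$.

Start with $X=\{p\mid\alpha(p)=1\}$. While $X$ has uniform measure at least $2^{-L}$, choose an inclusion-maximal set $I$ for which some $\pi$ satisfies

$$\Pr_{p\in X}[p_I=\pi]\ge\kappa^{-|I|/2}.$$

The empty set always qualifies. Remove from $X$ the piece $X'=\{p\in X\mid p_I=\pi\}$.

The measure of $X'$ lies between $2^{-L}\kappa^{-|I|/2}$ and $\kappa^{-|I|}$, so $|I|\le L$. By maximality, if $S$ is nonempty and disjoint from $I$, each value of $p_S$ has probability less than $\kappa^{-|S|/2}$ in $X'$.

No pair $(I,\pi)$ is used twice. Let $\alpha_{I\pi}$ be the measure of its piece, or zero if it is unused. Let $\beta_{I\pi\eta}$ be the mean of $\beta$ over the tables with $t_{\nu\pi_\nu}=\eta_\nu$ for all $\nu\in I$.

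Fix a piece, take $\eta=w_I$, and write $\bar\beta=\beta_{I\pi\eta}$. Let $t$ be uniform among the tables just described. Since $|\Sigma|$ is a power of two, we may identify $\Sigma$ with a vector space over the field of two elements. Its characters take the values $\pm1$. Expanding the indicators of $t_{\nu p_\nu}=w_\nu$, for $\nu\notin I$, in characters gives

$$E^w[\beta\mid p\in X']=\sum_\chi\chi(w)\,E_t[\beta P_\chi],\qquad P_\chi(t)=E_{p\in X'}\prod_{\nu\notin I}\chi_\nu(t_{\nu p_\nu}).$$

The trivial character contributes $\bar\beta$.

Suppose that exactly $j\ge1$ of the $\chi_\nu$ are nontrivial. Then $P_\chi$ is a multilinear polynomial of degree $j$ in independent signs. Its coefficients are probabilities that add up to one, each at most $\kappa^{-j/2}$. Hence $\|P_\chi\|_2\le\kappa^{-j/4}$. Hölder's inequality and (20) give

$$|E_t[\beta P_\chi]|\le\bar\beta^{\,1-1/L}\|P_\chi\|_L\le2(\bar\beta+2^{-L})\big(\sqrt L\,\kappa^{-1/4}\big)^j .$$

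There are at most $(m^3|\Sigma|)^j$ such characters, and $m^3|\Sigma|\sqrt L\,\kappa^{-1/4}\le m^{-2}$. So all nontrivial characters together contribute at most $(\bar\beta+2^{-L})/m$ in absolute value.

Multiply by $\alpha_{I\pi}$ and add over the pieces. Their measures total at most one, and the remainder of $X$ has measure less than $2^{-L}$. ∎

## Appendix II

The first lemma says that $\Gamma$, $s$ and $\Gamma s/\sqrt m$ behave almost independently when tested by a product of three functions. Klartag and Regev [19] used hypercontractivity in a related way for vectors and subspaces.

**(22) Lemma:** Let $\Gamma,s,v$ be as in step 1 of Section III.C. For measurable functions $\alpha,\beta,\gamma$ with values in $[0,1]$,

$$E[\alpha(\Gamma)\beta(s)\gamma(v)]=(1\pm O(\varepsilon))\,E\alpha\;E\beta\;E\gamma\ \pm\ \tau .$$

Put $\Lambda=L^2$. If one of the three means is at most $\tau=e^{-\Lambda}$, then both quantities being compared lie in $[0,\tau]$. Otherwise divide each function by its mean. The functions are then probability densities bounded by $e^\Lambda$, and we must show that $E[\alpha\beta\gamma]=1\pm O(\Lambda^{5/2}/\sqrt m)$.

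Let $\phi$ be any of these densities, and let $P$ be a polynomial of degree $j$ in its argument. Jensen's inequality and (20) give

$$|E[\phi P]|\le\big(E[\phi|P|^\Lambda]\big)^{1/\Lambda}\le e\,\Lambda^{j/2}\|P\|_2.\tag{$*$}$$

Write the Hermite expansion $\gamma=\sum_j\gamma_j$, with $\gamma_0=1$. Taking $\phi=\gamma$ and $P=\gamma_j$ in $(*)$ gives $\|\gamma_j\|_2\le e\Lambda^{j/2}$.

Define

$$F_j(\Gamma)=E_s\big[\beta(s)\,\gamma_j(\Gamma s/\sqrt m)\big].$$

This is a polynomial of degree at most $j$. We have $F_0=1$ and $E[\alpha\beta\gamma]=\sum_jE[\alpha F_j]$.

For sign vectors $s,s'$, the standard normal vectors $\Gamma s/\sqrt m$ and $\Gamma s'/\sqrt m$ have cross-covariance $r\,\mathrm{Id}$, where $r=s\cdot s'/m$. Therefore the $F_j$ are orthogonal, and

$$\|F_j\|_2^2=\mu_j\|\gamma_j\|_2^2,\qquad\mu_j=E_{s,s'}[\beta(s)\beta(s')\,r^j],$$

where $s,s'$ are independent and uniform.

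Put $\bar s=E[\beta(s)s]$. Applying $(*)$ to $P=s\cdot\bar s$ gives $|\bar s|\le e\sqrt\Lambda$. Hence $\mu_1\le e^2\Lambda/m$. Next, (20) gives

$$E\big[\beta(s)\beta(s')|r|^{4\Lambda}\big]\le e^{2\Lambda}(4\Lambda/m)^{2\Lambda}\le(16\Lambda/m)^{2\Lambda}.$$

By Jensen's inequality and $|r|\le1$, it follows that

$$\mu_j\le(16\Lambda/m)^{\min(j,\,4\Lambda)/2}.$$

Now $(*)$ gives $|E[\alpha F_j]|\le e^2\Lambda^j\sqrt{\mu_j}$. The term $j=1$ is $O(\Lambda^{3/2}/\sqrt m)$. Since $\Lambda\le m^{1/8}$, the terms with $2\le j\le4\Lambda$ add up to at most

$$e^2\sum_{j\ge2}\big(2\Lambda^{5/4}m^{-1/4}\big)^j=O(\Lambda^{5/2}/\sqrt m).$$

For the remaining terms, orthogonality and the Cauchy–Schwarz inequality give

$$\Big|E\Big[\alpha\sum_{j>4\Lambda}F_j\Big]\Big|\le\|\alpha\|_2\,\|\gamma\|_2\,(16\Lambda/m)^\Lambda\le(16e\Lambda/m)^\Lambda=O(\Lambda/m).$$

Adding the three estimates proves the lemma. ∎

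**(23) Lemma:** Let $Z$ and $Z'$ be centered Gaussian vectors of dimension at most $L$, with covariances $\frac12(\mathrm{Id}+\Delta)$ and $\frac12\mathrm{Id}$. Suppose that $\Delta$ has zero diagonal and entries of absolute value at most $m^{-1/2}$. Then, for every measurable $\psi$ with values in $[0,1]$,

$$E\psi(Z)=(1\pm O(\varepsilon))\,E\psi(Z')\pm O(\tau).$$

The operator norm of $\Delta$ is at most $L/\sqrt m\le1/2$. The natural logarithm of the ratio of the two densities at a point $\zeta$ is

$$-\tfrac12\ln\det(\mathrm{Id}+\Delta)-\zeta\cdot\big((\mathrm{Id}+\Delta)^{-1}-\mathrm{Id}\big)\zeta .$$

On the cube $\max_j|\zeta_j|\le B$, its absolute value is $O\big((L+LB^2)L/\sqrt m\big)=O(\varepsilon)$. Each of the two vectors leaves this cube with probability at most $2Le^{-B^2}\le\tau$. ∎
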